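# FRÉCHET DIFFERENTIABILITY OF REGULAR NAVIER-STOKES FLOWS WITH RESPECT TO TIME-DEPENDENT DOMAIN VARIATIONS OF LOW REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how incompressible Navier-Stokes flow in two or three dimensions depends on a motion $t\mapsto\tau(t,\Omega)$ of the domain. For homogeneous Dirichlet conditions, $\Omega$ is any bounded open set with Hardy's inequality, and the variations of $\tau$ are only Lipschitz in space and $\frac12$-Hölder in time. For the no-slip condition on the moving wall, $\Omega$ is a Lipschitz domain, and the motions are Lipschitz in space, start from rest and satisfy $\tau_t\in H^1(0,T;H^1)$. We work near a bi-Lipschitz reference motion of any size that is continuous in time in $W^{1,\infty}$ and little $\frac12$-Hölder in $L^\infty$. In three dimensions the flow for this one motion is assumed to lie in $L^8(0,T;L^4)$. For forces in $L^4(0,T;H^1)$ and compactly supported initial velocities in $H^2$, the pulled back velocity is Fréchet differentiable with values in $L^4(0,T;H^1)\cap C([0,T];L^2)$. It is real analytic if the initial velocity vanishes and the force is analytic in space. In the Dirichlet case, an example shows that analyticity fails for every Hölder exponent below $\frac12$. For time-independent transformations of Lipschitz domains, velocity and pressure are Fréchet differentiable with respect to $W^{1,\infty}$ variations.

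**Key words.** shape optimization, moving domains, unsteady Navier-Stokes equations, Fréchet differentiability, Hardy's inequality

**AMS subject classifications.** 76D55, 35R37, 49J50

## 1. Introduction.

This paper concerns the sensitivity of viscous incompressible flow to a deformation of the domain that may itself depend on time. Such deformations are the design variables when one optimizes the motion of a wall or a wing. We seek differentiability results that ask little of the deformation, in time as well as in space.

For domains at rest, the standard tool is the method of mappings of Murat and Simon [19]. In the stationary case, Bello, Fernández-Cara, Lemoine and Simon [3] treated $W^{1,\infty}$ variations of Lipschitz domains, and Cohen, Schwab and Zech [8] proved shape holomorphy. In the unsteady case, Gao, Ma and Zhuang [13] obtained weak directional derivatives for smoother variations.

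The closest earlier result is due to Fischer, Lindemann, M. Ulbrich and S. Ulbrich [12, Thm. 4.3]. They prove Fréchet differentiability of velocity and pressure on Lipschitz domains with respect to time-independent $\tau\in W^{1,\infty}\cap W^{1+s,r}$, $s>0$, $r>1$. They require a force with a time derivative and, in three dimensions, small data. Their argument uses the regularity $v_t\in L^2(0,T;H^1_0)$ of the state.

For moving domains, shape gradients were derived in a smooth setting by Dziri and Zolésio [10] and by Dziri, Moubachir and Zolésio [9]; see also [7] for the heat equation. The reduction to a cylinder by the Piola transform goes back to Inoue and Wakimoto [16]. Maximal regularity of the Stokes system was shown by Saal [20] for smooth motions. Breit [5] proved it, with homogeneous Dirichlet conditions, for boundaries that are in particular $C^1$ and have a velocity in $L^{r}(0,T;W^{1,q})$, $r,q>2$.

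Our main result is Theorem 4.1. For homogeneous Dirichlet conditions it gives Fréchet differentiability, and for analytic data analyticity, with respect to variations that satisfy only
$$|h(t,x)-h(s,y)|\le C\big(|x-y|+|t-s|^{1/2}\big).$$
Thus the wall need not have a velocity. The reference domain need only satisfy Hardy's inequality. In three dimensions, smallness of the data is replaced by a Serrin condition on the reference flow. The reference motion may be large, but must satisfy the continuity condition (2.3). On Lipschitz domains, and with more regularity in time, the theorem also covers the no-slip condition on the moving wall.

The time-independent case, Corollary 4.2, contains [12, Thm. 4.3 ii)] and removes the space $W^{1+s,r}$ from it. We do not consider the additional norm used at $\tau=\mathrm{id}$ in part i) of that theorem. Proposition 5.2 shows that the exponent $\frac12$ is optimal for analyticity. No optimality is claimed for first derivatives or for the no-slip case.

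The proof combines several known devices. We smooth $\tau$ inside $\Omega$ at the parabolic scale of the distance to the boundary, as in the Dahlberg-Kenig-Nečas-Stein pullback, see [15]. The resulting singular coefficients are controlled by Hardy's inequality, which Brown, Hu and Lieberman [6] used for scalar equations on noncylindrical domains. We work with half a time derivative, following Kaplan [17] and, for fluids on a fixed domain, Schwab and Stevenson [21]. The main point is that the smoothed Piola transform acts as a multiplier on such spaces, so that the implicit function theorem applies. To return to $\tau$ itself, we use a variant of Angenent's parameter trick [2].

Section 2 formulates the problem and transforms it to the reference domain. Section 3 proves an isomorphism theorem for the linearized equations. Section 4 contains the main theorem, and Section 5 treats objective functions and the counterexample.

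## 2. The Navier-Stokes equations on moving domains.

### 2.1. Admissible motions and weak solutions.

Let $d\in\{2,3\}$, $I=(0,T)$ and $\nu>0$. We write $D$ for the spatial Jacobian. Compositions and inverses are taken in $x$ at fixed $t$. Function spaces are over $\Omega$ unless indicated, and may be vector or matrix valued. For an open set $O$, let $\mathcal V(O)$ be the solenoidal fields in $C_c^\infty(O)$, and let $V(O)$, $H(O)$ be their closures in $H^1(O)$, $L^2(O)$.

On $Q_\tau=\{(t,\tau(t,x)):t\in I,\ x\in\Omega\}$ we consider
$$\tilde v_t-\nu\Delta\tilde v+\operatorname{div}(\tilde v\otimes\tilde v)+\nabla\tilde p=f,\qquad \operatorname{div}\tilde v=0,\qquad \tilde v(0)=v_0, \tag{2.1}$$
with one of the following conditions on $I\times\partial\Omega$:
$$\text{(D)}\quad \tilde v\circ\tau=0,\qquad\qquad \text{(N)}\quad \tilde v\circ\tau=\tau_t .$$
Set
$$[h]=\sup\frac{|h(t,x)-h(s,y)|}{|x-y|+|t-s|^{1/2}} .$$
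In case (D), $U$ is the space of all $h:\bar I\times\mathbb R^d\to\mathbb R^d$ with $\|h\|_U=\|h\|_\infty+[h]<\infty$. In case (N) we also require $h_t\in H^1(I;H^1(\mathbb R^d))$ and $h_t(0)=0$, and add the norm of $h_t$ in this space.

**Assumption 2.1.**

1. *$\Omega\subset\mathbb R^d$ is bounded and open, and*
$$\|u/\operatorname{dist}(\cdot,\partial\Omega)\|_{L^2}\le C\|Du\|_{L^2}\qquad\forall u\in H_0^1. \tag{2.2}$$
*In case (N), $\Omega$ is a Lipschitz domain.*

2. *The reference motion $\hat\tau\in\mathrm{id}+U$ satisfies $\hat\tau(0)=\mathrm{id}$, every $\hat\tau(t)$ is a bi-Lipschitz bijection of $\mathbb R^d$, and uniformly as $|t-s|\to0$,*
$$\|D\hat\tau(t)-D\hat\tau(s)\|_\infty+|t-s|^{-1/2}\|\hat\tau(t)-\hat\tau(s)\|_\infty\to0. \tag{2.3}$$

3. *$\mathcal O$ is an open ball containing $\hat\tau(\bar I\times\bar\Omega)$, and $k\in\{1,2,\dots\}\cup\{\omega\}$. If $k$ is finite, then $f\in L^4(I;H^k(\mathcal O))$, and $v_0\in H^{k+1}(\mathbb R^d)$ is solenoidal with compact support in $\Omega$. If $k=\omega$, then $v_0=0$ and $\|\partial_x^\alpha f\|_{L^4(I;L^2(\mathcal O))}\le C^{|\alpha|+1}\alpha!$ for all $\alpha$.*

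As usual, $C^\omega$ means real analytic. Inequality (2.2) holds on Lipschitz domains, on all bounded simply connected planar domains, and whenever the complement is uniformly fat [1, 18].

**Definition 2.2.** *A field $\tilde v$ on $Q_\tau$ is a weak solution if $v=\tilde v\circ\tau\in L^\infty(I;L^2)\cap L^2(I;H^1)$ and the following hold.*

1. *For a.a. $t$: in case (D), $\tilde v(t)\in V(\tau(t,\Omega))$; in case (N), $v(t)-\tau_t(t)\in H_0^1$ and $\operatorname{div}\tilde v(t)$ is constant in space.*

2. *For all solenoidal $\tilde\phi\in C_c^\infty(\mathbb R^{1+d})$ whose support meets $\{t\ge0\}$ only in $Q_\tau\cup(\{0\}\times\tau(0,\Omega))$,*
$$\iint_{Q_\tau}\Big[-\tilde v\cdot\tilde\phi_t+(\nu D\tilde v-\tilde v\otimes\tilde v):D\tilde\phi-f\cdot\tilde\phi\Big]=\int v_0\cdot\tilde\phi(0). \tag{2.4}$$

*It is called regular if in addition $v\in L^8(I;L^4)$.*

In case (N), the divergence theorem shows that the constant equals $\frac{d}{dt}\log|\tau(t,\Omega)|$. It vanishes exactly when the total volume is conserved, which is necessary for (2.1). Admitting the constant extends the problem to an open set of motions.

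### 2.2. Regularized transformations.

We extend all motions and variations to $t\in\mathbb R$ by
$$h(t)=h(0)\quad(t<0),\qquad h(t)=h(T)+\vartheta(t)\big(h(T)-h(2T-t)\big)\quad(t>T).$$
Here $0\le\vartheta\le1$ is smooth, equals $1$ near $T$ and vanishes for $t\ge T_1$. For $T_1>T$ close to $T$, the extended $\hat\tau(t)$ are uniformly bi-Lipschitz and satisfy (2.3). In case (N), $h_t\in H^1(\mathbb R;H^1(\mathbb R^d))$ has support in $[0,T_1]$.

For a bounded open set $O$, let $\rho_O$ be a small multiple of the regularized distance [22, Ch. VI, Thm. 2], extended by zero. It is smooth in $O$, and there
$$c\operatorname{dist}(\cdot,\partial O)\le\rho_O\le\tfrac12\operatorname{dist}(\cdot,\partial O),\qquad|D\rho_O|\le\tfrac12,\qquad\rho_O|D^2\rho_O|\le C.$$
Put $\rho=\rho_\Omega$. We use two Banach algebras of functions on $\mathbb R\times\Omega$, with norms
$$\|m\|_{\mathcal M}=\|m\|_\infty+\|\rho Dm\|_\infty+\|\rho^2m_t\|_\infty,\qquad \|m\|_{\mathcal A}=\|m\|_\infty+\big\|\sup_t|m_t|\big\|_{L^2}.$$

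**Lemma 2.3.** *There are a map $\hat\sigma$ and a bounded linear operator $R:U\to L^\infty(\mathbb R;W^{1,\infty}(\mathbb R^d))$ such that, for small $(h,z)\in U\times\mathbb R^d$,*
$$\sigma=\sigma_{h,z}:=\hat\sigma+Rh+\rho z$$
*has the following properties.*

a) *$\sigma$ is continuous, and smooth on $\mathbb R\times\Omega$ with $\det D\sigma>0$. The maps $\sigma(t)$ are uniformly bi-Lipschitz bijections of $\mathbb R^d$. They coincide with $\tau(t)=\hat\tau(t)+h(t)$ outside $\Omega$, so that $\sigma(t,\Omega)=\tau(t,\Omega)$.*

b) *The affine map $(h,z)\mapsto(D\sigma,\rho\sigma_t)\in\mathcal M\times L^\infty(\mathbb R\times\Omega)$ is continuous. In case (N), so is $(h,z)\mapsto D\sigma\in\mathcal A$.*

c) *$\hat\sigma_t=0$ for large $|t|$, and $\|D\hat\sigma(\cdot+s)-D\hat\sigma\|_{\mathcal M}\to0$ as $s\to0$. Moreover, $\sup_t(\rho|\hat\sigma_t|+\rho^2|D\hat\sigma_t|)\to0$ as $\rho(x)\to0$.*

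*Proof.* *Step 1: smoothing.* Fix $0\le\eta\in C_c^\infty((-1,1)\times B_1)$ with integral $1$, even in the second variable. For $0<\varepsilon\le1$ set
$$h^r(t,x)=\iint\eta(s,y)\,h(t-r^2s,x-ry)\,ds\,dy,\qquad R_\varepsilon h(t,x)=h^{\varepsilon\rho(x)}(t,x).$$
Every derivative of positive order of the convolution kernel has mean zero. Hence $|\partial_t^j\partial_{x,r}^\alpha h^r|\le C[h]\,r^{1-2j-|\alpha|}$ for $j+|\alpha|\ge1$. On $\mathbb R\times\Omega$ this gives
$$\rho^{-1}|R_\varepsilon h-h|+|DR_\varepsilon h|+\rho|D^2R_\varepsilon h|+\rho|\partial_tR_\varepsilon h|+\rho^2|\partial_tDR_\varepsilon h|\le C_\varepsilon[h]. \tag{2.5}$$
Since $R_\varepsilon h-h$ is continuous and vanishes outside $\Omega$, its gradient bound in $\Omega$ is a Lipschitz bound on $\mathbb R^d$.

Let $S_O$ denote $R_1$, formed with $\rho_O$ and acting on time-independent functions. For $|y|<1$, the map $x\mapsto x-\rho_O(x)y$ changes distances by a factor in $[\frac12,\frac32]$. Thus $S_O$ is bounded on $L^\infty(\mathbb R^d)$ and on $H^1(\mathbb R^d)$, and $\operatorname{Lip}S_Oe\le\frac32\operatorname{Lip}e$.

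*Step 2: the reference motion.* Smoothing a large deformation may destroy injectivity, so we smooth small increments. By (2.3) there is a partition $0=t_0<\dots<t_n=T_1$ such that
$$e_j(t)=(\hat\tau(t)-\hat\tau(t_j))\circ\hat\tau(t_j)^{-1}$$
has Lipschitz constant at most $\frac13$ for $t\in[t_j,t_{j+1}]$. Define $\sigma_*(0)=\mathrm{id}$ and
$$\sigma_*(t)=\big(\mathrm{id}+S_{\hat\tau(t_j,\Omega)}\,e_j(t)\big)\circ\sigma_*(t_j),\qquad t\in[t_j,t_{j+1}],$$
and continue $\sigma_*$ constantly outside $[0,T_1]$. By induction on $j$, the maps $\sigma_*(t)$ are uniformly bi-Lipschitz bijections, equal $\hat\tau(t)$ outside $\Omega$, and satisfy $\rho|D^2\sigma_*|\le C$ in $\Omega$. On each subinterval, increments of $\sigma_*$ are the images of increments of $\hat\tau$ under one linear operator, which is bounded on $L^\infty$, $W^{1,\infty}$ and $H^1$ over $\mathbb R^d$. In particular, $\sigma_*$ satisfies (2.3).

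Up to an error $O(\varepsilon)$, the matrix $DR_\varepsilon\sigma_*(t,x)$ is an average of $D\sigma_*(s,y)$ over $|s-t|\le\varepsilon^2\rho^2$, $|y-x|\le\varepsilon\rho$. By (2.3) and the bound on $D^2\sigma_*$, it tends to $D\sigma_*(t,x)$ uniformly as $\varepsilon\to0$. Fix $\varepsilon$ so small that $\hat\sigma:=R_\varepsilon\sigma_*$ consists of uniformly bi-Lipschitz bijections, and put $R=R_\varepsilon$. The Jacobian is positive because $\hat\sigma(t)=\mathrm{id}$ for large negative $t$. Now a) and the first part of b) follow from (2.5).

*Step 3: case (N).* We have $\partial_tDRh=DRh_t$. Put $\Gamma^2=\int_{\mathbb R}(|h_{tt}|^2+|Dh_{tt}|^2)\,dt$. Then $|Dh_t|\le C\Gamma$, and $r\int_{-1}^1|h_{tt}(t-r^2s,\cdot)|\,ds\le C\Gamma$ by the Cauchy-Schwarz inequality. Differentiation under the integral sign gives, for $\gamma=h_t$,
$$\sup_t|DR\gamma(t,x)|\le C\int_{|y|<1}\Gamma(x-\varepsilon\rho(x)y)\,dy. \tag{2.6}$$
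The right side has $L^2$ norm at most $C\|\Gamma\|_{L^2(\mathbb R^d)}\le C\|h\|_U$. The same argument applies to $\hat\tau_t$.

It remains to treat $\gamma=\partial_t(\sigma_*-\hat\tau)$. This function is piecewise $H^1$ in $t$ with values in $H^1_0$. By (2.2), $\Gamma:=\sup_t|\gamma|/\rho\in L^2$. Differentiating the kernel instead of $\gamma$ gives (2.6) again. This proves b).

*Step 4.* The first assertion of c) holds by construction. Property (2.3) implies $[\sigma_*(\cdot+s)-\sigma_*]\to0$, which gives the second by (2.5). It also shows that time mollifications $\sigma_n$ of $\sigma_*$ satisfy $[\sigma_n-\sigma_*]\to0$. Since $\partial_t\sigma_n$ is bounded and $[\partial_t\sigma_n]<\infty$, (2.5) yields
$$\rho|\hat\sigma_t|+\rho^2|D\hat\sigma_t|\le C[\sigma_n-\sigma_*]+C_n\rho .$$
This proves the last assertion. ∎

The parameter $z$ does not change the moving domain. It will be used in Section 4.4.

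### 2.3. Transformation to the reference domain.

Let $\Lambda$ be the Fourier multiplier $|\xi|^{1/2}$ in time. For $1<p<\infty$ define
$$X^p=\{u\in L^p(\mathbb R;H_0^1):\Lambda u\in L^p(\mathbb R;L^2)\},\qquad X_V^p=X^p\cap L^p(\mathbb R;V),\qquad Z=(X_V^{4/3})^*,$$
$$\mathcal G=\{w\in L^4(\mathbb R;H^1):\Lambda w\in L^4(\mathbb R;L^2)\},\qquad \mathcal D=\{q\in L^4(\mathbb R;L^2):\Lambda q\in L^4(\mathbb R;L^{4/3})\}.$$
Time mollification shows that test functions are dense in $X^p$, and solenoidal ones in $X^p_V$. With the Hilbert transform $\mathcal H$ in time, the pairing $\langle w_t,\phi\rangle:=-\iint\mathcal H\Lambda w\cdot\Lambda\phi$ is bounded on $\mathcal G\times X^{4/3}$.

**Lemma 2.4.**

a) *Let $m$ be bounded and Lipschitz in $t$ for a.a. $x$, and put $\mu_m(x)=\sup_t|m_t(t,x)|^{1/2}$. For $1<p,q<\infty$ and $u,\Lambda u,\mu_mu\in L^p(\mathbb R;L^q)$,*
$$\|\Lambda(mu)-m\Lambda u\|_{L^p(\mathbb R;L^q)}\le C\|m\|_\infty^{1/2}\|\mu_mu\|_{L^p(\mathbb R;L^q)}. \tag{2.7}$$
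*The products $\mathcal M\times X^p\to X^p$ and $\mathcal A\times\mathcal D\to\mathcal D$ are bounded.*

b) *$X^4$ embeds into $L^8(\mathbb R;L^4)$, and into $L^8(\mathbb R;L^8)$ if $d=2$. The restriction $X^4\to C(\bar I;L^2)$ is compact.*

*Proof.* a) By mollification we may assume that $u$ is smooth in $t$. The singular integral formula for $\Lambda$ gives
$$|\Lambda(mu)-m\Lambda u|(t,x)\le C\int_{\mathbb R}\frac{\min(2\|m\|_\infty,\mu_m(x)^2|s|)}{|s|^{3/2}}\,|u(t-s,x)|\,ds .$$
The kernel is even, decreasing in $|s|$, and has integral $C\|m\|_\infty^{1/2}\mu_m(x)$. So the right side is at most $C\|m\|_\infty^{1/2}$ times the Hardy-Littlewood maximal function of $\mu_mu$ in $t$. This maximal operator is bounded on $L^p(\mathbb R;L^q)$ [11], which proves (2.7). For the first product use $\mu_m\le\|m\|_{\mathcal M}^{1/2}/\rho$ and (2.2). For the second use $\|\mu_m\|_{L^4}\le\|m\|_{\mathcal A}^{1/2}$.

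b) After extension by zero, complex interpolation and Sobolev embedding give
$$X^4\hookrightarrow H^{1/8,4}(\mathbb R;H^{3/4}(\mathbb R^d))\hookrightarrow L^8(\mathbb R;H^{3/4}(\mathbb R^d)),$$
and the first two claims follow. Also $X^4\hookrightarrow C^{1/4}(\mathbb R;L^2)$. Thus $u(t)$ is uniformly approximated in $L^2$ by time averages, which for fixed averaging length are bounded in $H_0^1$. The Arzelà-Ascoli theorem gives compactness. ∎

For $\sigma=\sigma_{h,z}$ put
$$J=\det D\sigma,\qquad A=J(D\sigma)^{-1},\qquad P=A^{-1},\qquad M=JP^TP .$$
These depend analytically on $(h,z)$ in $\mathcal M$, and in case (N) also in $\mathcal A$. Piola's identity reads
$$J\,\big(\operatorname{div}(w\circ\sigma^{-1})\big)\circ\sigma=\operatorname{div}(Aw)=\operatorname{tr}(A\,Dw).$$
Hence the Piola transform $\phi\mapsto\tilde\phi:=(P\phi)\circ\sigma^{-1}$ is a bijection between the solenoidal test fields on $\mathbb R\times\Omega$ and those on the moving domain. By (2.2), it maps $V$ isomorphically onto $V(\tau(t,\Omega))$, uniformly in $t$. Define
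$$\langle\mathcal L_\sigma w,\phi\rangle=\langle w_t,D\sigma\,\phi\rangle+\iint_{\mathbb R\times\Omega}\Big[\nu J^{-1}(Dw\,A):(D(P\phi)A)-(Dw\,A\sigma_t)\cdot P\phi\Big],$$
$$\langle\mathcal C_\sigma(w,w'),\phi\rangle=\iint_{I\times\Omega}(w\otimes w'):(D(P\phi)A).$$
By Lemmas 2.3 and 2.4, the operators $\mathcal L_\sigma:\mathcal G\to(X^{4/3})^*$ and $\mathcal C_\sigma:L^8(I;L^4)^2\to(X^{4/3})^*$ are bounded and depend analytically on $(h,z)$. In the term containing $\sigma_t$ we use the factors $\rho\sigma_t$ and $\phi/\rho$.

For a test field $\phi$ and $\tilde w=w\circ\sigma^{-1}$, the chain rule gives
$$\langle\mathcal L_\sigma w,\phi\rangle=\iint\big[-\tilde w\cdot\tilde\phi_t+\nu D\tilde w:D\tilde\phi\big],\qquad \langle\mathcal C_\sigma(w,w),\phi\rangle=\iint_{Q_\tau}(\tilde w\otimes\tilde w):D\tilde\phi . \tag{2.8}$$
With $w_t$ read as a distribution, the first identity holds for all $w\in L^2_{\rm loc}(\mathbb R;H^1)$.

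## 3. Isomorphism theorem.

**Theorem 3.1.** *Let $\sigma=\hat\sigma$. There is $\lambda\ge1$ such that, for every $b\in L^8(I;L^4)$,*
$$\mathcal K_bu:=\mathcal L_\sigma(Pu)+\lambda 1_{\mathbb R\setminus I}\,u-\mathcal C_\sigma(b,Pu)-\mathcal C_\sigma(Pu,b)$$
*defines an isomorphism $X_V^4\to Z$. It is causal: if $\mathcal K_bu=0$ on $(-\infty,t_0)$, $t_0\le\infty$, then $u=0$ there.*

The proof rests on two lemmas. For any $\sigma=\sigma_{h,z}$, the product rule gives
$$\langle\mathcal L_\sigma(Pu),\phi\rangle=\langle u_t,M\phi\rangle+\int_{\mathbb R}(\mathfrak a+\mathfrak l)(t;u,\phi)\,dt, \tag{3.1}$$
where
$$\mathfrak a(t;u,\phi)=\nu\int_\Omega J^{-1}(D(Pu)A):(D(P\phi)A),\qquad \mathfrak l(t;u,\phi)=\int_\Omega\big[JP_tu-D(Pu)A\sigma_t\big]\cdot P\phi .$$
By (2.2), the forms $\mathfrak a$, $\mathfrak l$ and $(M_tu,\phi)_{L^2}$ are uniformly bounded on $V\times V$. The symmetric form $\mathfrak a$ is uniformly coercive, and $M$ is uniformly positive definite.

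**Lemma 3.2 (Energy identity).** *Let $\sigma=\sigma_{h,z}$ and let $I'$ be an open interval. Suppose that $u\in L^2_{\rm loc}(I';V)$ and $F\in L^2_{\rm loc}(I';V^*)$ satisfy $\mathcal L_\sigma(Pu)=F$ on solenoidal test fields. Then $\|\tilde u\|_{L^2}^2$, where $\tilde u=(Pu)\circ\sigma^{-1}$, has a locally absolutely continuous representative, and*
$$\tfrac12\tfrac{d}{dt}\|\tilde u\|_{L^2}^2+\nu\|D\tilde u\|_{L^2}^2=\langle F,u\rangle .$$

*Proof.* By (3.1), $(Mu)'=F+M_tu-(\mathfrak a+\mathfrak l)(u,\cdot)$ belongs to $L^2_{\rm loc}(I';V^*)$. Let $u_\delta=\eta_\delta*u$ be a time mollification. As in Friedrichs' lemma,
$$(Mu_\delta)'-\eta_\delta*(Mu)'=M_tu_\delta+\int\eta_\delta'(t-s)\big(M(t)-M(s)\big)u(s)\,ds .$$
The map $t\mapsto M(t)\in L(V,V^*)$ is Lipschitz. Hence the right side is bounded from $L^2(V)$ to $L^2(V^*)$, uniformly in $\delta$. The left side tends to zero if $u$ is smooth in $t$, and therefore it does so for every $u$. Passing to the limit in the product rule for $(Mu_\delta,u_\delta)$, we obtain in distributions
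$$\tfrac12(Mu,u)'=\langle(Mu)',u\rangle-\tfrac12(M_tu,u).$$
Since $\operatorname{div}(A\sigma_t)=J_t$, integration by parts gives
$$\mathfrak l(u,u)=\int_\Omega\big[JP_tu\cdot Pu+\tfrac12J_t|Pu|^2\big]=\tfrac12(M_tu,u),$$
first on $\mathcal V$ and then on $V$. Thus $\frac12(Mu,u)'+\mathfrak a(u,u)=\langle F,u\rangle$, which is the claim. ∎

**Lemma 3.3.** *For $\sigma=\hat\sigma$ and large $\lambda$, the map $u\mapsto\mathcal L_\sigma(Pu)+\lambda u$ is an isomorphism $X_V^4\to Z$.*

*Proof.* For $\lambda\ge1$ we give $X^p_V$ the norm
$$\|u\|_{p,\lambda}=\|Du\|_{L^p(L^2)}+\|\Lambda u\|_{L^p(L^2)}+\lambda^{1/2}\|u\|_{L^p(L^2)},$$
and $Z$ the corresponding dual norm.

*Step 1: frozen coefficients.* Fix $s$ and consider $L^s=M(s)\partial_t+\mathfrak a(s)+\lambda$. On the complexified spaces its symbol is $\mathsf a(\xi)=i\xi M(s)+\mathfrak a(s)+\lambda$. Put
$$\iota(\xi)u=(u,|\xi|^{1/2}u,\lambda^{1/2}u)\in V\times H\times H .$$
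Then $|\langle\mathsf a(\xi)u,u\rangle|\ge c\|\iota(\xi)u\|^2$. By the Lax-Milgram lemma, $\mathsf m=\iota\,\mathsf a^{-1}\iota^*$ is bounded. So is $\xi\mathsf m'(\xi)$, because $\xi(\mathsf a^{-1})'=-\mathsf a^{-1}\,i\xi M(s)\,\mathsf a^{-1}$. Mikhlin's theorem for Hilbert spaces [4, Thm. 6.1.6] shows that $\mathsf m$ is an $L^p$ multiplier for $1<p<\infty$.

By the Hahn-Banach theorem, each $F\in Z$ can be written as $F_0+\Lambda F_1+\lambda^{1/2}F_2$, with $(F_0,F_1,F_2)\in L^4(\mathbb R;V^*\times H\times H)$ of comparable norm. If the $F_i$ have Fourier transforms in $C_c^\infty(\mathbb R\setminus\{0\})$, the multiplier gives a solution of $L^su=F$ with $\|u\|_{4,\lambda}\le C_0\|F\|_Z$. The general case follows by density. The same argument shows that the transpose of $L^s$ is onto, so $L^s$ is injective. The constant $C_0$ is independent of $s$ and $\lambda$.

*Step 2: small terms.* Call a weight $\mu(x)\ge0$ negligible if $\rho\mu$ is bounded and tends to zero as $\rho\to0$. Then $\mu\le\delta/\rho+C_\delta$ for every $\delta>0$. By (2.2),
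$$\|\mu\phi\|_{L^p(L^2)}\le o(1)\,\|\phi\|_{p,\lambda}\qquad(\lambda\to\infty). \tag{3.2}$$
We have $|\mathfrak l(u,\phi)|\le C\|Du\|_{L^2}\|\mu\phi\|_{L^2}$ with $\mu=\sup_t(\rho|P_t|+|\sigma_t|)$, which is negligible by Lemma 2.3 c). So the norm of $\mathfrak l:X^4_V\to Z$ tends to zero. It therefore suffices to invert $L=M\partial_t+\mathfrak a+\lambda$ with a bound independent of large $\lambda$.

*Step 3: patching.* Given $\delta>0$, Lemma 2.3 c) provides a finite cover of $\mathbb R$ by open intervals $I_j$, and points $s_j$, such that on $I_j$
$$\|M(t)-M(s_j)\|_\infty+\|\mathfrak a(t)-\mathfrak a(s_j)\|\le\delta .$$
Choose smooth $\psi_j,\chi_j:\mathbb R\to[0,1]$ supported in $I_j$, with compactly supported derivatives, such that $\sum\psi_j^2=1$ and $\chi_j\psi_j=\psi_j$. Set $L_j=L^{s_j}+\chi_j(L-L^{s_j})$.

For $m=\chi_j(M-M(s_j))$, the weight $\mu_m$ is negligible. By (2.7) and (3.2),
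$$|\langle u_t,m\phi\rangle|\le(C\delta+o(1))\|u\|_{4,\lambda}\|\phi\|_{4/3,\lambda},$$
with $C$ independent of $\delta$. Fixing $\delta$ small, we get $\|L_j^{-1}\|\le2C_0$ for all large $\lambda$.

Multiplication by $\psi_j$ is bounded uniformly in $\lambda$, by (2.7). Moreover,
$$\psi_jL=\psi_jL_j,\qquad L\psi_j=L_j\psi_j=\psi_jL_j+\psi_j'M,$$
and $\psi_j'M:X_V^4\to Z$ has norm $O(\lambda^{-1})$. Hence $S=\sum_j\psi_jL_j^{-1}\psi_j$ is uniformly bounded, and $LS$ and $SL$ differ from the identity by $O(\lambda^{-1})$. ∎

We shall use the following consequence of Ladyzhenskaya's and Young's inequalities, valid for $\tilde u$ with zero boundary values:
$$\|b\|_{L^4}\|\tilde u\|_{L^4}\|D\tilde u\|_{L^2}\le\delta\|D\tilde u\|_{L^2}^2+C_\delta\|b\|_{L^4}^{8/(4-d)}\|\tilde u\|_{L^2}^2 . \tag{3.3}$$

*Proof of Theorem 3.1.* Fix $\lambda$ as in Lemma 3.3. By Lemma 2.4 b), the map $u\mapsto1_Iu$ is compact into $Z$. So are the two convection terms, first for bounded $b$ and then, by approximation in $L^8(I;L^4)$, for every $b$. Thus $\mathcal K_b$ is Fredholm of index zero, and it remains to prove causality.

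If $\mathcal K_bu=0$ on $(-\infty,t_0)$, then Lemma 3.2 and (3.3) give $\frac{d}{dt}\|\tilde u\|_{L^2}^2\le\beta\|\tilde u\|_{L^2}^2$ there, with $\beta\in L^1(\mathbb R)$. Since $u\in L^4(\mathbb R;L^2)$, we have $\liminf_{t\to-\infty}\|\tilde u(t)\|_{L^2}=0$. Gronwall's lemma gives $u=0$ on $(-\infty,t_0)$. ∎

## 4. Application to the Navier-Stokes equations.

### 4.1. Shape differentiability of the solution operator.

Let
$$Y=L^4(I;H^1)\cap C(\bar I;L^2),\qquad Y_0=Y\cap L^4(I;H_0^1).$$
Let $\Pi$ be the space of restrictions to $I\times\Omega$ of elements of $(X^{4/3})^*=L^4(\mathbb R;H^{-1})+H^{-1/2,4}(\mathbb R;L^2)$, with the quotient norm.

**Theorem 4.1.** *Let Assumption 2.1 hold, in case (D) or (N). If $d=3$, assume that there is a regular solution for $\hat\tau$. Then $\hat\tau$ has an open neighborhood $\mathcal U$ in $\mathrm{id}+U$ with the following properties.*

i) *For every $\tau\in\mathcal U$ there is exactly one regular solution $\tilde v_\tau$. If $d=2$, it is the only weak solution.*

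ii) *The map $\tau\in\mathcal U\mapsto\tilde v_\tau\circ\tau\in Y$ is Fréchet differentiable. If $k=\omega$, it is real analytic.*

iii) *Let $\tilde p_\tau$ be an associated pressure, and let $\sigma(\tau)=\hat\sigma+R(\tau-\hat\tau)$, which describes the same moving domain as $\tau$. Then*
$$\tau\in\mathcal U\mapsto\big(\tilde v_\tau\circ\sigma(\tau),\ \nabla(\tilde p_\tau\circ\sigma(\tau))\big)\in Y\times\Pi$$
*is of class $C^k$.*

*Proof.* Parts i) and iii) follow from Lemmas 4.5 and 4.7. Part ii) follows from Lemmas 4.8 and 4.9. ∎

For domains at rest we can also pull back the pressure by $\tau$ itself. As in [12], let $\mathcal N$ be the closure of the mean-free space $L^2_0$ in $(H^1)^*$, and put $\mathcal P=L^2(I;L^2_0)\cap W^{1,1}(I;\mathcal N)$.

**Corollary 4.2.** *Let $\Omega$ be a bounded Lipschitz domain, and let the hypotheses of Theorem 4.1 hold in case (D) with $\hat\tau=\mathrm{id}$ and $k=1$. Then*
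$$\tau\in W^{1,\infty}(\Omega)\mapsto(\tilde v_\tau\circ\tau,\ \tilde p_\tau\circ\tau)\in Y_0\times\mathcal P^*$$
*is Fréchet differentiable on a neighborhood of $\mathrm{id}$.*

The proof is given in Section 4.5. The data of [12, Assumption 2.3] satisfy these hypotheses on every admissible domain. Indeed, their initial velocity vanishes on all small translates of the boundary, hence near the boundary, and their solutions lie in $C(\bar I;V)$. A change of reference domain therefore gives [12, Thm. 4.3 ii)].

### 4.2. Lifting of the data.

On a bounded Lipschitz domain, Bogovskiĭ's operator $B$ is a right inverse of the divergence. It is bounded from $L^q_0$ to $W_0^{1,q}$ for $1<q<\infty$, and from $\mathcal N$ to $L^2$ [14].

In case (D) put $\ell=0$. In case (N) put $g=\tau_t|_\Omega$, where $\tau=\hat\tau+h$, and
$$c=\frac{\int_\Omega\operatorname{tr}(A\,Dg)}{\int_\Omega J},\qquad \ell=g+PB\big(cJ-\operatorname{tr}(A\,Dg)\big).$$
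Then $\ell=0$ for $t\le0$, $\ell(t)-g(t)\in H_0^1$, and $\operatorname{div}(A\ell)=cJ$.

Next let $a(t,x)=\chi(t)v_0(x)$, where $\chi$ is smooth and $\chi(0)=1$. We take the support of $\chi$ so small that $a(t)$ is compactly supported in $\tau(t,\Omega)$ for all $t\in\bar I$ and all $\tau$ near $\hat\tau$. Define
$$\langle F_\sigma,\phi\rangle=\iint_{I\times\Omega}\Big[((f-a_t)\circ\sigma)\cdot D\sigma\,\phi-\nu(Da\circ\sigma):(D(P\phi)A)\Big].$$

**Lemma 4.3.** *Near $(0,0)$, the map $(h,z)\mapsto\ell\in H^1(\mathbb R;H^1)+X^4\subset\mathcal G$ is analytic. The maps $(h,z)\mapsto a\circ\sigma\in L^\infty(I;H_0^1)\cap C(\bar I;L^2)$ and $(h,z)\mapsto F_\sigma\in(X^{4/3})^*$ are $C^k$.*

*Proof.* We have $Dg\in H^1(\mathbb R;L^2)\subset\mathcal D$, and taking spatial means is bounded on $\mathcal A$ and on $\mathcal D$. By Lemma 2.4 a), the function $cJ-\operatorname{tr}(A\,Dg)$ depends analytically on $(h,z)$ in $\mathcal D$. It has mean zero. The operator $B$ commutes with $\Lambda$, and $W_0^{1,4/3}\subset L^2$. So $B$ maps the mean-free elements of $\mathcal D$ boundedly into $X^4$, which proves the first claim.

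For smooth $q$, the map $(h,z)\mapsto q\circ\sigma\in L^4(I;L^2)$ is smooth. By a change of variables, its derivatives up to a finite order $k$ are bounded by $C\|q\|_{L^4(I;H^k(\mathcal O))}$, uniformly in $(h,z)$. By density, the map is $C^k$ for all $q\in L^4(I;H^k(\mathcal O))$. The same holds with $C(\bar I;\cdot)$ in place of $L^4(I;\cdot)$. Apply this to $f$, $a_t$, $a$ and $Da$, and use $D(a\circ\sigma)=(Da\circ\sigma)D\sigma$. For $k=\omega$, use the convergent series $f\circ\sigma=\sum_\alpha(\partial^\alpha f\circ\hat\sigma)(\sigma-\hat\sigma)^\alpha/\alpha!$. ∎

### 4.3. Solution of the transformed state equation.

For $u\in X_V^4$, set $w=Pu+\ell+a\circ\sigma\in Y\cap L^8(I;L^4)$ and
$$E(u,h,z)=\mathcal L_\sigma(Pu+\ell)+\lambda1_{\mathbb R\setminus I}\,u-\mathcal C_\sigma(w,w)-F_\sigma\in Z .$$
By Lemma 4.3, $E$ is of class $C^k$.

**Lemma 4.4.** *Let $\bar w\in L^8(I;L^4)$, and let $u\in X_V^4$ solve*
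$$\mathcal L_\sigma(Pu+\ell)+\lambda1_{\mathbb R\setminus I}\,u=\mathcal C_\sigma(\bar w,\bar w)+F_\sigma\quad\text{in }Z. \tag{4.1}$$
*Then $\tilde v=w\circ\sigma^{-1}$ satisfies Definition 2.2 for $\tau=\hat\tau+h$, with $\tilde v\otimes\tilde v$ replaced by $(\bar w\otimes\bar w)\circ\sigma^{-1}$. In particular, every zero of $E$ yields a regular solution.*

*Proof.* For $t<0$ the equation reads $\mathcal L_\sigma(Pu)=-\lambda u$. By Lemma 3.2, $\|\tilde u\|_{L^2}$ is nonincreasing there. It belongs to $L^4(-\infty,0)$, so it vanishes.

Given a test field as in (2.4), cut it off for $t<0$ so that it is supported in the extended moving domain. Then (2.8), (4.1) and an integration by parts in the term $a_t\cdot\tilde\phi$ give (2.4).

Condition 1 follows from the properties of the Piola transform, $a$ and $\ell$. In case (N), note that $\tilde v\circ\tau=w\circ(\sigma^{-1}\circ\tau)$ has the same trace as $w$, because $\sigma^{-1}\circ\tau$ is bi-Lipschitz and fixes $\partial\Omega$ pointwise. ∎

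**Lemma 4.5.** *For $\tau$ near $\hat\tau$ there is at most one regular solution. If $d=2$, there is at most one weak solution.*

*Proof.* Let $w_1,w_2$ be the pullbacks of two solutions by $\sigma(\tau)$. In both situations $w_i\in L^{8/(4-d)}(I;L^4)$. The function $u=A(w_1-w_2)$ belongs to $L^2(I;V)$. In case (N) this holds because $u(t)\in H_0^1$ and $\operatorname{div}u(t)$ is a constant multiple of $J$, hence zero; on Lipschitz domains such fields lie in $V$ [23, Thm. I.1.6].

Extend $u$ by zero to $t<0$. On $(-\infty,T)$ it satisfies
$$\mathcal L_\sigma(Pu)=\mathcal C_\sigma(w_1,Pu)+\mathcal C_\sigma(Pu,w_2)\in L^2(V^*).$$
Lemma 3.2, (3.3) and Gronwall's lemma give $u=0$. ∎

**Lemma 4.6.** *Under the hypotheses of Theorem 4.1 there is $\hat u\in X_V^4$ with $E(\hat u,0,0)=0$.*

*Proof.* Let $d=3$, and let $\bar w$ be the pullback by $\hat\sigma$ of the given regular solution. Theorem 3.1 provides a solution $\hat u$ of (4.1). By Lemma 4.4, the corresponding $w$ solves the same linear problem as $\bar w$. The proof of Lemma 4.5, with right side zero, gives $w=\bar w$.

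Let $d=2$. Put $u_0=\mathcal K_0^{-1}(F_{\hat\sigma}-\mathcal L_{\hat\sigma}\ell)$ and $b=Pu_0+\ell+a\circ\hat\sigma\in L^8(I;L^8)$. We seek $\hat u=u_0+u$ with
$$u=\mathcal T(u):=\mathcal K_0^{-1}\mathcal C_{\hat\sigma}(b+Pu,b+Pu).$$
By Lemma 2.4 b) and interpolation, $X^4\to L^8(I;L^4)$ is compact. So $\mathcal T$ is continuous and compact. By Schaefer's theorem, it suffices to bound the solutions of $u=\theta\mathcal T(u)$, $0\le\theta\le1$.

Such a solution vanishes for $t<0$. In its energy identity, the term $\int(\tilde u\otimes\tilde u):D\tilde u$ is zero. Hence (3.3) and Gronwall's lemma bound $Pu$ in $L^\infty(I;L^2)\cap L^2(I;H_0^1)$. Consequently $w=b+Pu$ is bounded in $L^8(I;L^{8/3})$. Causality, Lemma 2.4 b) and Hölder's inequality give, for $t\le T$,
$$\|w\|_{L^8(0,t;L^8)}\le C_1+C_1\big\|\,\|w\|_{L^8}\|w\|_{L^{8/3}}\big\|_{L^4(0,t)} .$$
Split $I$ into a bounded number of intervals on which the $L^8(L^{8/3})$ norm of $w$ is at most $1/(2C_1)$. Absorbing the contribution of one interval after another bounds $w$ in $L^8(I;L^8)$. This bounds $u$ in $X_V^4$. ∎

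For $d=3$, the map $\mathcal T$ is a contraction on a small ball if $\|b\|_{L^8(I;L^4)}$ is small. Cutting off the convection term in time therefore shows that the hypothesis of Theorem 4.1 always holds on a sufficiently short interval.

**Lemma 4.7.** *For small $h$ there is a regular solution $\tilde v_{\hat\tau+h}$. The maps*
$$(h,z)\mapsto W(h,z):=\tilde v_{\hat\tau+h}\circ\sigma_{h,z}\in Y,\qquad (h,z)\mapsto\nabla(\tilde p_{\hat\tau+h}\circ\sigma_{h,z})\in\Pi$$
*are $C^k$ near $(0,0)$, and $W(h,z)-W(h,0)\in Y_0$.*

*Proof.* We have $E_u(\hat u,0,0)=\mathcal K_{\hat w}$, where $\hat w$ corresponds to $\hat u$. This is an isomorphism by Theorem 3.1. The implicit function theorem gives a $C^k$ family of zeros $u(h,z)$. By Lemma 4.4 each yields a regular solution, and by Lemma 4.5 this solution does not depend on $z$. Thus $W=Pu+\ell+a\circ\sigma$. The claims about $W$ follow, since $g$ does not depend on $z$.

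The residual
$$\mathcal R=\mathcal L_\sigma(Pu+\ell)-\mathcal C_\sigma(W,W)-F_\sigma$$
is $C^k$ with values in $(X^{4/3})^*$. It annihilates the solenoidal test fields on $I\times\Omega$, so it is a spatial gradient there by de Rham's theorem. By (2.8) and Piola's identity, $\mathcal R=-\nabla(\tilde p\circ\sigma)$ on $I\times\Omega$, where $\tilde p$ is the pressure distribution. ∎

### 4.4. Return to the original transformation.

Let $\mathcal Z$ be the Banach algebra of continuous functions on $\bar I\times\Omega$ with finite norm $\|\zeta\|_\infty+\|\rho D\zeta\|_\infty$. By (2.2) and dominated convergence, the product $\mathcal Z\times Y_0\to Y_0$ is bounded.

Fix a small $h_1$, and put $\tau_1=\hat\tau+h_1$ and $\kappa=\sigma_{h_1,0}^{-1}\circ\tau_1$. This map is continuous, uniformly bi-Lipschitz in $x$, and the identity outside $\Omega$. Hence composition with $\kappa$ is an isomorphism of $Y$.

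For $e\in U$, the function $e\circ\kappa^{-1}-Re$ is Lipschitz in $x$ and vanishes outside $\Omega$. So
$$\zeta(e):=\rho^{-1}(e\circ\kappa^{-1}-Re)$$
defines a bounded linear map $U\to\mathcal Z^d$, and
$$(\tau_1+e)\circ\kappa^{-1}=\sigma_{h_1+e,0}+\rho\,\zeta(e). \tag{4.2}$$
We must therefore replace the constant vector $z$ in $W$ by the function $\zeta(e)$.

**Lemma 4.8.** *The map $\tau\mapsto\tilde v_\tau\circ\tau\in Y$ is Fréchet differentiable at $\tau_1$, with derivative*
$$e\mapsto\big[W_h(h_1,0)e+W_z(h_1,0)\zeta(e)\big]\circ\kappa .$$

*Proof.* Write $\sigma=\sigma_{h_1+e,0}$, $\zeta=\zeta(e)$ and $\tilde v=\tilde v_{\tau_1+e}$. By Lemma 4.7,
$$G_e:=W_z(h_1+e,0)=\rho\,(D\tilde v)\circ\sigma$$
depends continuously on $e$ in $Y_0$. For small $e$ and $0\le\theta\le1$, the maps $\kappa_\theta=\sigma^{-1}\circ(\sigma+\theta\rho\zeta)$ are uniformly bi-Lipschitz from $\Omega$ onto itself. Since $\rho|D^2\sigma|\le C$, they satisfy
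$$\rho^{-1}|\kappa_\theta-\mathrm{id}|+|D(\kappa_\theta-\mathrm{id})|\le C\|e\|_U .$$
Approximating $\tilde v(t)$ in $H^1$ by smooth functions, we find
$$\tilde v\circ(\sigma+\rho\zeta)-\tilde v\circ\sigma=\int_0^1(T_{e,\theta}G_e)\,\zeta\,d\theta,\qquad T_{e,\theta}G:=\frac{\rho}{\rho\circ\kappa_\theta}\,G\circ\kappa_\theta .$$
The factors $\rho/(\rho\circ\kappa_\theta)$ are bounded in $\mathcal Z$, so the operators $T_{e,\theta}$ are uniformly bounded on $Y_0$. As $e\to0$, we have $T_{e,\theta}G\to G$ uniformly in $\theta$. This is clear for $G\in C_c^\infty(\bar I\times\Omega)$ and follows for all $G\in Y_0$ by density. The integral therefore equals $G_0\zeta+o(\|e\|_U)$ in $Y_0$. Since $\tilde v\circ\sigma=W(h_1+e,0)$, the claim follows from (4.2). ∎

**Lemma 4.9.** *If $k=\omega$, then $\tau\mapsto\tilde v_\tau\circ\tau\in Y$ is real analytic near $\hat\tau$.*

*Proof.* Take $h_1=0$. The map $W$ has a bounded holomorphic extension near $(0,0)$. By Cauchy's estimates there is $r>0$ such that, on a complex ball of variations $h$,
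$$W(h,z)=\sum_\alpha W_\alpha(h)z^\alpha,\qquad\|W_\alpha(h)\|_Y\le C(2r)^{-|\alpha|}.$$
The $W_\alpha$ are holomorphic, and take values in $Y_0$ for $\alpha\ne0$.

Fix a real $h$ and a time $t$. For a.a. $x$ we have $\sum_\alpha|W_\alpha(h)(t,x)|r^{|\alpha|}<\infty$ and, by Fubini's theorem,
$$\tilde v_{\hat\tau+h}\big(t,\sigma_{h,0}(t,x)+\rho(x)z\big)=\sum_\alpha W_\alpha(h)(t,x)\,z^\alpha$$
for a.a. $z\in(-r,r)^d$. The cubes traced out on the left, for these $x$, cover the physical domain. Hence $\tilde v_{\hat\tau+h}(t)$ has a continuous representative, and for it the identity holds for every $z\in(-r,r)^d$.

If $h$ is so small that the components of $\zeta(h)$ have norm less than $r$ in $\mathcal Z$, we may insert $z=\zeta(h)(t,x)$. By (4.2),
$$\tilde v_{\hat\tau+h}\circ(\hat\tau+h)=\Big(\sum_\alpha W_\alpha(h)\,\zeta(h)^\alpha\Big)\circ\kappa .$$
The right side is a uniformly convergent series of holomorphic $Y$-valued maps on a complex ball. ∎

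### 4.5. The pressure for domains at rest.

*Proof of Corollary 4.2.* A bounded extension operator [22, Ch. VI, Thm. 5] maps $W^{1,\infty}(\Omega)$ into $U$. Thus Theorem 4.1 gives the claim for $v=\tilde v_\tau\circ\tau$.

Now form $J$ and $A$ with $\tau$ in place of $\sigma$. The operator $d_\tau\Phi=\operatorname{div}(A\Phi)$ is bounded from $H_0^1$ to $L_0^2$ by Piola's identity, and from $L^2$ to $\mathcal N$ by duality. It depends polynomially on $\tau$, and $d_{\rm id}B$ is the identity. Near $\mathrm{id}$, the right inverse $B_\tau=B(d_\tau B)^{-1}$ is therefore analytic in $\tau$ as an operator from $\mathcal P$ to $\mathcal W:=L^2(I;H_0^1)\cap W^{1,1}(I;L^2)$.

For $\Phi\in\mathcal W$, the momentum residual is
$$\mathcal R_\tau(\Phi)=\Big[\int_\Omega Jv\cdot\Phi\Big]_0^T+\iint_{I\times\Omega}\Big[-Jv\cdot\Phi_t+(\nu J^{-1}Dv\,A-v\otimes v):(D\Phi\,A)-J(f\circ\tau)\cdot\Phi\Big].$$
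It vanishes if $d_\tau\Phi=0$. The pressure $p=\tilde p_\tau\circ\tau\in\mathcal P^*$ is characterized by $\langle p,d_\tau\Phi\rangle=\mathcal R_\tau(\Phi)$, so that $p=\mathcal R_\tau\circ B_\tau$. Finally, $\mathcal R_\tau\in\mathcal W^*$ is an analytic function of $(\tau,v,f\circ\tau)\in W^{1,\infty}\times Y_0\times L^4(I;L^2)$. The chain rule completes the proof. ∎

## 5. Differentiability of the reduced objective function.

Functionals of the physical flow can be evaluated with any parametrization of the moving domain. They therefore inherit the regularity in Theorem 4.1 iii). The following class includes kinetic energy, dissipation and enstrophy.

**Corollary 5.1.** *Under the hypotheses of Theorem 4.1, let $q$ be a polynomial of degree at most two. Then $j(\tau)=\iint_{Q_\tau}q(\tilde v_\tau,D\tilde v_\tau)$ is of class $C^k$ on $\mathcal U$.*

*Proof.* With $W=W(\tau-\hat\tau,0)$ we have $j(\tau)=\iint_{I\times\Omega}J\,q(W,J^{-1}DW\,A)$. ∎

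**Example: A pulsating disc.** Consider case (D) with $\Omega$ the unit disc, $v_0=0$ and $f(x)=x^\perp=(-x_2,x_1)$. These data are admissible with $k=\omega$. The work done by the force,
$$j(\tau)=\iint_{Q_\tau}f\cdot\tilde v_\tau=\iint_{I\times\Omega}\det D\tau\;\tau^\perp\cdot(\tilde v_\tau\circ\tau),$$
is a continuous polynomial in $\tau$ and the pulled back velocity. Let $\|h\|_\alpha$ be the norm of $U$ with the exponent $\frac12$ replaced by $\alpha$.

**Proposition 5.2.** *Let $0<\alpha<\frac12$, and let $m>1/(1-2\alpha)$ be an integer. There is no polynomial $\mathsf p$ of degree at most $m$ such that*
$$j(\mathrm{id}+h)=\mathsf p(h)+O(\|h\|_\alpha^m)\qquad\text{as }\|h\|_\alpha\to0$$
*for smooth compactly supported $h$ with $h(0)=0$. In particular, $\tau\mapsto\tilde v_\tau\circ\tau$ is not $m$ times Fréchet differentiable at $\mathrm{id}$ with respect to $\|\cdot\|_\alpha$.*

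*Proof.* Choose $\beta\in(\alpha,\frac12)$ with $m(\beta-\alpha)>\beta$. For $0<|\theta|\le1$ and large $n$, let
$$h(t,x)=\theta n^{-\beta}\sin(nt)\,x,$$
multiplied by a fixed cutoff that equals $1$ for $|x|\le2$. Put $\delta=|\theta|n^{-\beta}$. Then $\|h\|_\alpha\le Cn^{\alpha-\beta}$, so $\|h\|_\alpha^m=o(n^{-\beta})$.

Let $\psi(t,\xi)$, $\xi\in\mathbb R^4$, be the radial solution of $\psi_t-\nu\Delta\psi=1$ in $|\xi|<1+\theta n^{-\beta}\sin nt$ with zero initial and boundary values. We extend it by zero. The planar field $\psi(t,|x|)x^\perp$ solves (2.1), because its convection term is a gradient. By uniqueness, $j(\mathrm{id}+h)=\pi^{-1}\int_I\int_{\mathbb R^4}\psi$.

For a ball at rest of radius $r$, denote the corresponding quantities by $\psi_r$ and $j_r$. Expanding the constant $1$ in the Dirichlet eigenfunctions of the unit ball, with coefficients $c_i$ and eigenvalues $\lambda_i$, gives
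$$j_r=\pi^{-1}r^4\sum_ic_i^2\int_0^T\!\!\int_0^te^{-\nu\lambda_is/r^2}\,ds\,dt .$$
Thus $r\mapsto j_r$ is $C^1$ with positive derivative. We claim that, for fixed $\theta$ and $n\to\infty$,
$$j_{1-\delta}\le j(\mathrm{id}+h)\le j_{1-\delta/2}+o(\delta). \tag{5.1}$$

The maximum principle gives $\psi_{1-\delta}\le\psi\le C(1+\delta-|\xi|)_+$, and hence the lower bound. For the upper bound, fix $t_0\in I$ and $\xi_0$ with $|\xi_0|=1-\delta/2$. There is $t_1\in[0,t_0]$ with $t_0-t_1\le2\pi/n$ such that $\psi(t_1)$ vanishes for $|\xi|\ge1-\delta$. For $|\xi|\le1-\delta$ we have $|\xi-\xi_0|\ge\delta/2$, and so $1+\delta-|\xi|\le8|\xi-\xi_0|^2/\delta$. Comparison with
$$\frac{8C}{\delta}\big(|\xi-\xi_0|^2+8\nu(t-t_1)\big)+(t-t_1)$$
yields $\psi(t_0,\xi_0)\le C'/(\delta n)$. This is $o(\delta)$, because $\beta<\frac12$. A further comparison gives $\psi\le\psi_{1-\delta/2}+o(\delta)$ for $|\xi|\le1-\delta/2$. The remaining shell contributes $O(\delta^2)$, and (5.1) follows.

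Suppose that $\mathsf p$ exists. The functions $\theta\mapsto n^\beta(j_1-\mathsf p(h))$ are polynomials of degree at most $m$, and by (5.1) they are pointwise bounded for $0<|\theta|\le1$. A subsequence converges to a polynomial $\mathsf q$. By (5.1), $c|\theta|\le\mathsf q(\theta)\le C|\theta|$ on $[-1,1]$ with $c>0$. No polynomial has this property. ∎
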